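# An Overfitting Analysis for LogitBoost, MART and Their Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree booster for the logistic loss can use the Hessian when it grows a tree, when it fits the leaves, in both places or in neither. Under weak learnability all four choices drive the training loss to zero. We ask whether the classifiers they converge to also generalize. Three of them do, with test error $\tilde O(1/\sqrt N)$ on $N$ instances. The fourth is MART. It generalizes when its trees have two leaves, but with three leaves its limiting test error can be arbitrarily close to one, at every large sample size, with noise-free labels, a fixed edge and a fixed VC dimension. Skipping the leaves that contribute little to the gain repairs it.

## 1. Introduction

A celebrated property of boosting is that it can be run for a long time without overfitting. For AdaBoost under weak learnability this is a theorem (Schapire et al., 1998). Tree boosting in practice mostly uses the logistic loss instead, in the form of LogitBoost (Friedman et al., 2000) or MART (Friedman, 2001). Sun, Zhang and Zhou (2014) classified these algorithms by where they use the Hessian, added the pure gradient method GBoost, and bounded the rates at which their training losses vanish. In that analysis MART lies between the other two.

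We ask whether MART also lies between them in *what it converges to*. It does not. Table 1 gives the answer, and includes the remaining combination, which we call Reverse.

*Table 1.* Worst-case test error after convergence, for fixed edge, VC dimension and tree size.

| | Gain for tree growth | Leaf value | Test error |
|---|---|---|---|
| GBoost | gradient | gradient | $\tilde O(1/\sqrt N)$ |
| Reverse | Newton | gradient | $\tilde O(1/\sqrt N)$ |
| LogitBoost | Newton | Newton | $\tilde O(1/\sqrt N)$ |
| MART, two leaves | gradient | Newton | $\tilde O(1/\sqrt N)$ |
| MART, three leaves | gradient | Newton | does not tend to 0 |

Our main results are: 1) the first four rows hold on every weakly learnable problem; 2) MART with three-way splits can converge to error $1-\epsilon$, so it has no finite sample complexity; 3) MART also fails with optimal binary trees of three leaves, on a target that depends on three Boolean features.

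The main difficulty is that the sequence of trees cannot be computed explicitly. We avoid computing it by charging every quantity to the decrease of the logarithm of the training loss. As a result, all statements hold for every tie-breaking rule.

### 1.1. Related Work

**Gradient versus Newton.** Sun et al. (2014) and, more recently, Zozoulenko et al. (2026) study the training loss. Li (2010) and Sigrist (2021) observed that Newton boosting has lower test error than MART. Sigrist also gives evidence that speed is not the cause, and notes that `gbm` and `scikit-learn` implement MART. Our results exhibit a difference that no number of iterations can remove from the limit.

**Margins.** Guarantees for long runs come from margins (Schapire et al., 1998; Koltchinskii & Panchenko, 2002). Telgarsky (2013) obtains margins for boosting with shrinkage, and Shamir (2021) for gradient descent on linear predictors. Neither covers a separate Newton step in each leaf. Grønlund et al. (2020) observed that boosted regression trees have poor margins but make large predictions on few points, and proved a bound that exploits this. Our Lemma 6 is in the same spirit.

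**Lower bounds.** Boosting is known to fail under label noise (Long & Servedio, 2010). Without noise, the closest result is that of Høgsgaard et al. (2023): an adversarial weak learner makes AdaBoost lose a logarithmic factor in sample complexity. Like them, we accumulate negative predictions on unseen positive points. Here, however, the weak learner is an exact maximizer, and the error does not vanish at all. Our use of an oppositely labelled pair to slow down boosting comes from the three-point examples of Telgarsky (2012) and Mukherjee et al. (2013).

Section 2 reviews the algorithms and states the results. Section 3 explains the mechanism on a toy example, and Section 4 gives the analysis. Three technical lemmas are proved in the supplement at the end.

## 2. Review of the Algorithms

**The data.** Instances $x_1,\dots,x_N$, $N\ge3$, are drawn independently from a distribution $\mathsf P$ on $\mathcal X$. Their labels are $y_i=y(x_i)\in\{\pm1\}$ for a fixed target $y$. The test error of $f$ is $\operatorname{err}(f)=\mathsf P(yf\le0)$.

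**The trees.** A tree is a partition of $\mathcal X$ into at most $J$ leaves. Trees come from a countable family $\mathcal T$, whose leaves form a class of VC dimension at most $d$, where $d\ge1$.

**Definition 1** (Weak Learnability). The problem has *edge* $\gamma\in(0,1]$ if, for all finite lists of points $x_i$ and weights $w_i\ge0$, some tree in $\mathcal T$ satisfies $\sum_S\bigl|\sum_{x_i\in S}w_iy_i\bigr|\ge\gamma\sum_iw_i$. The outer sum is over its leaves.

**The loss.** We use the clamping of Sun et al. (2014), and write $f=2F$ for their predictor $F$. For $0<\rho<1/2$ put
$$q(z)=\min\Bigl\{\frac1{1+e^z},\,1-\rho\Bigr\},\qquad \ell(z)=\int_z^\infty q,\qquad L=\sum_i\ell(y_if(x_i)).$$
Thus $\ell(z)=\log(1+e^{-z})$ wherever the clamp is inactive, in particular for $z\ge0$. With $q_i=q(y_if(x_i))$, let $n(S)$ be the number of instances in a set $S$, and let
$$w(S)=\sum_{x_i\in S}q_i,\qquad g(S)=\sum_{x_i\in S}y_iq_i,\qquad h(S)=\sum_{x_i\in S}q_i(1-q_i).$$
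We write $W=w(\mathcal X)$ and $G=g(\mathcal X)$.

### 2.1. Tree Growth and Leaf Values

Start from $f_0=0$. Round $t$ selects a tree that maximizes one of the two gains below. It then obtains $f_{t+1}$ by adding a value $s(S)$ on each leaf $S$.

| | Gain | Leaf value $s(S)$ |
|---|---|---|
| gradient | $\sum_S g(S)^2/n(S)$ | $4\nu\,g(S)/n(S)$ |
| Newton | $\sum_S g(S)^2/h(S)$ | $\nu\,g(S)/h(S)$ |

Leaves without instances have gain and value zero. The shrinkage factor $\nu>0$ satisfies $\nu e^{\nu/\rho}\le1$. This includes the choice $\nu=0.1$, $\rho=0.05$ of Sun et al. and implies $\nu<0.43$. Newton values obey $|s|\le\nu/\rho$.

Let $\Gamma$ denote the gradient gain of the selected tree. Besides the four algorithms of Table 1, we consider *trimmed MART*. It is MART, except that leaves with $g(S)^2/n(S)<\Gamma/(2J)$ receive the value zero.

By Definition 1, Cauchy–Schwarz and $h\le w$,
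$$\text{maximal gradient gain}\ge\gamma^2W^2/N,\qquad \text{maximal Newton gain}\ge\gamma^2W.\tag{1}$$
The Newton gain is at most $\sum_S|g(S)|/\rho$. Hence the tree selected by Reverse has
$$\Gamma\ge\rho^2\gamma^4W^2/N.\tag{2}$$

### 2.2. Main Results

**Theorem 1** (No Overfitting). *On any problem with edge $\gamma$, run GBoost, Reverse, LogitBoost or trimmed MART with any $J$, or MART with $J=2$. With probability at least $1-\delta$,*
$$\limsup_{T\to\infty}\operatorname{err}(f_T)\le\frac{K\sqrt J}{\rho\gamma^2}\cdot\frac{d\log N+\log(1/\delta)}{\sqrt N},$$
*where $K$ is an absolute constant.*

**Theorem 2** (Three-Way Splits). *Fix $\nu,\rho$ and $\epsilon\in(0,1/2)$. There are $\gamma>0$ and $d<\infty$ with the following property. For every sufficiently large $N$, there is a problem on a finite domain with $J=3$, edge $\gamma$ and VC dimension at most $d$ on which, with probability at least $1-\epsilon$, MART has*
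$$\liminf_{T\to\infty}\operatorname{err}(f_T)\ge1-\epsilon.$$

**Theorem 3** (Binary Trees). *On $\{0,1\}^p$, let $y(x)=-1$ exactly when $x^{(0)}=0$ and $x^{(1)}\ne x^{(2)}$. Let $\mathcal T$ consist of all binary trees with at most three leaves that split on coordinates. This problem has edge $1/7$ and $d=O(\log p)$. There is an absolute constant $\zeta>0$ such that, for fixed $\nu,\rho$ and every sufficiently large $N$, some distribution with $p=N^{O(1)}$ gives MART $\liminf_T\operatorname{err}(f_T)\ge\zeta/2$ with probability at least $0.9$.*

On the problems of Theorems 2 and 3, the other four algorithms have limiting error $\tilde O(1/\sqrt N)$.

## 3. Three-Instance Toy Example

This section is informal, and the proofs do not depend on it.

Take a positive instance $a=(1,1)$ and negative instances $b_1=(1,0)$ and $b_2=(0,1)$. A sum of stumps on the two coordinates satisfies
$$f(0,0)=f(b_1)+f(b_2)-f(a).$$
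Fitting the three instances therefore sends the prediction at the empty corner to $-\infty$.

Now put $m$ positive instances $c$ at that corner, and allow leaves $\{a,b_1,c\}$. In such a leaf the gradients of $a$ and $b_1$ cancel while their Hessians add. When each $c$ has weight of order $W/m$, the Newton value is of order $1/m$. All $m$ instances have to be raised, so halving the loss takes about $m^2$ rounds.

Weak learnability guarantees a much better tree. But if its leaves are large, its gradient gain is only of order $W^2/N$, against $W^2/m^2$ for the small leaf. With $m$ a small multiple of $\sqrt N$, MART prefers the small leaf and spends of order $N$ rounds on each halving.

Finally, put most of the population at the same corner with positive labels, and let a third leaf hold $k$ of these instances. That leaf receives a Newton value of about $\nu$, however small its weight is. For a large constant $k$, this suffices to keep the entire sample fitted by memorization. Unseen points follow the corner to $-\infty$.

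Both halves of MART are needed here. The gradient gain supplies the many idle rounds, and the Newton value lets a negligible leaf take a full step in each of them.

## 4. The General Analysis

Write
$$\Lambda_t=\log(1/L_t),\qquad\lambda_t=\Lambda_{t+1}-\Lambda_t,\qquad D_t=\sum_Ss(S)g(S).$$
Each term of $D_t$ is nonnegative. In statements about a run, $O(1)$ and $o(\cdot)$ refer to time tending to infinity with the sample fixed.

**Lemma 4** (Descent). *For all five algorithms, $L_{t+1}\le L_t-D_t/2$ and $L_t\to0$. For MART, $D_t\ge\nu\gamma^2W_t/N$, and hence $\sum_tW_t<\infty$.*

*Call a round late if $L_t\le0.01$. In late rounds,*
$$0.99L\le W\le L,\qquad h(S)\ge0.99\,w(S),\qquad y_if_t(x_i)\ge\Lambda_t-L_t>0.$$
*With Newton values, late rounds also satisfy $|s|\le\nu/(1-W)\le1.02\nu<1/2$ and $\lambda_t\ge2D_t/(3L_t)$.*

**Lemma 5** (Total Gradient). *MART satisfies $\nu\sum_{t<T}|G_t|/L_t\le2\Lambda_T+O(1)$.*

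**Lemma 6** (Size-Weighted Margins). *Fix $B\ge1$ and let $\xi=d\log N+\log(1/\delta)$. With probability at least $1-\delta$ the following holds. Let $f=\alpha_0+\sum_j\alpha_j1_{S_j}$, where the $S_j$ are leaves with $n(S_j)\ge1$. If*
$$\sum_{j\ge1}|\alpha_j|\sqrt{n(S_j)/N}\le B\quad\text{and}\quad\min_iy_if(x_i)\ge1,$$
*then $\operatorname{err}(f)\le KB\xi/\sqrt N$, where $K$ is an absolute constant.*

The proofs are in the supplement.

### 4.1. The Variants That Do Not Overfit

We prove Theorem 1. The *cost* of a round is its contribution to the sum in Lemma 6. Unless stated otherwise, it is $\sum_S|s(S)|\sqrt{n(S)/N}$.

**Gradient values.** Here $D=4\nu\Gamma$, and by Cauchy–Schwarz the cost is at most $4\nu\sqrt{J\Gamma/N}=D\sqrt{J/(N\Gamma)}$. By (1) and (2), this is at most $\sqrt J\,D/(\rho\gamma^2W)$ for both GBoost and Reverse.

**LogitBoost.** The cost is at most $\sqrt J\nu/\rho$, and $D\ge\nu\gamma^2W$. The same bound follows.

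**Trimmed MART.** An updated leaf has $|g(S)|\ge\gamma W\sqrt{n(S)/(2JN)}$. The cost is therefore at most $\sqrt{2J}\,D/(\gamma W)$.

**MART with two leaves.** If one leaf contains the whole sample, then $|G|\ge\gamma W$ by (1), and the cost is at most $D/(\gamma W)$. Otherwise let the leaves be $S,S'$, with $1\le n(S)\le n(S')$ and values $s,s'$. Write the update as $s'+(s-s')1_S$, so that only the smaller leaf is charged. By (1),
$$\gamma W\sqrt{n(S)/N}\le\sqrt2\max\{|g(S)|,|g(S')|\}.$$
Since $g(S)+g(S')=G$, the maximum is at most $|g(S)|+|G|$, and also at most $|g(S')|+|G|$. Use the first bound for $s$ and the second for $s'$. The cost is at most
$$\frac{\sqrt2}{\gamma W}\Bigl(D+\frac{2\nu}{\rho}|G|\Bigr).$$

For large $T$, Lemma 4 gives $\sum_{t<T}D_t/W_t\le2.1\Lambda_T$. For MART, Lemma 5 gives $\nu\sum_{t<T}|G_t|/W_t\le2.1\Lambda_T$. In every case the total cost is thus at most $7.5\sqrt J\Lambda_T/(\rho\gamma^2)$, while the smallest training margin is at least $\Lambda_T-o(1)$. Divide $f_T$ by that margin and apply Lemma 6 with $B=8\sqrt J/(\rho\gamma^2)$. ∎

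### 4.2. MART with Three Leaves

Both lower bounds use a domain made of the following disjoint parts.

- Three points $a,b_1,b_2$, each of mass $\kappa/N$, where $\kappa=\log(8/\epsilon)$.
- A set $C$ of $N^3$ equally likely points, of total mass $\eta/\sqrt N$.
- Blocks $V_1,\dots,V_M$ with union $V$. Each has $N^3$ equally likely points and a constant total mass.
- A set $Q$ with the remaining mass, which is bounded below by a positive constant.

The constants $\eta$ and $M$ and the block masses are chosen later. Only $b_1$ and $b_2$ are negative. Put $A_j=\{a,b_j\}$ and $R=\{a,b_1,b_2\}\cup C$. The letter $U$ always denotes a subset of $V$ with at most $k$ points, for a constant $k$. For $c\in C$, let $[c,U]$ be the tree whose leaves are $A_1\cup\{c\}$, $Q\cup U$ and the remainder.

Let $r=\lceil8\kappa/\epsilon\rceil$. Call the sample *regular* if:

1. each of $a,b_1,b_2$ is drawn, with fewer than $r$ such draws in total;
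2. no point of $C\cup V$ is drawn twice;
3. $m:=n(C)$ lies between $\eta\sqrt N/2$ and $2\eta\sqrt N$;
4. the counts of $Q$, of the $V_j$, and of certain subsets of $Q$ specified below are within 1% of their means.

Condition 1 fails with probability at most $3e^{-\kappa}+3\kappa/r\le3\epsilon/4$. Condition 2 fails with probability at most $1/N$. The sets in condition 4 will be polynomially many and have mass bounded below, so Chernoff bounds handle conditions 3 and 4. For large $N$, the sample is regular with probability at least $1-\epsilon$. Fix such a sample, and assume the problem has edge $\gamma$.

Define
$$\beta_t=f_t(b_1)+f_t(b_2)-f_t(a),\qquad\Psi_t=\frac1m\sum_{x_i\in C}f_t(x_i)-\beta_t,\qquad H_t=\Lambda_t-\beta_t.$$
The margin bound in Lemma 4 gives
$$\beta_T\le-3\Lambda_T+o(1),\qquad H_T\ge4\Lambda_T-o(1),\qquad\Psi_T\ge H_T-o(1).\tag{3}$$

We distinguish three kinds of rounds.

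- In a *probe*, the leaves are $S=A_1\cup\{c\}$ with $c\in C$, a set $S''\subseteq Q\cup U$ with $n(S'')\ge n(Q)/3$, and the remainder $S'$. Write $s,s'$ for the values on $S,S'$. Then $\beta$ increases by $s'$. Also, $\Psi$ increases by $(s-s')/m$ if $c$ was drawn, and is unchanged otherwise.
- A round is *neutral* if it is not a probe, some leaf $S'\supseteq C$ has value $s'=\beta_{t+1}-\beta_t$, and every other leaf that meets $Q\cup V$ contains only positive points. Then $\Psi$ is unchanged.
- All other rounds are *exceptional*.

**Lemma 7** (Memorization). *Suppose $\mathcal T$ contains every $[c,U]$ and has $A_1,A_2$ among its leaves. Suppose the exceptional rounds before $T$ number at most $K_0\Lambda_T+O(1)$, and together add at most $3.6\Lambda_T+O(1)$ to $\Psi$. If $k\ge10^6(1+K_0)/(\nu\eta^2)$ and $N$ is large in terms of the constants above, then MART satisfies $w(Q\cup V)=o(L)$.*

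*Proof.* **Step 1: there are many probes.** By (3), the exceptional rounds add at most $0.9H_T+O(1)$ to $\Psi$. Hence
$$\sum_{\text{probes }t<T}(s-s')^+\ge mH_T/10-O(1).\tag{4}$$

In a late probe, let $\theta$ be the largest of $|g(S)|,|g(S')|,|g(S'')|$. Then $|G|\le3\theta$ and $\Gamma\le3\theta^2$. The selected tree is optimal, so $|g(A_j)|\le\sqrt{3r}\,\theta$ for $j=1,2$. It follows that $|w(b_1)-w(b_2)|\le2\sqrt{3r}\,\theta$. Since $r\ge4$,
$$W=G+2w(b_1)+2w(b_2)\le4w(b_j)+9\sqrt r\,\theta\qquad(j=1,2).$$

If $\theta\ge W/(18\sqrt r)$, then $D\ge\nu\theta^2/W\ge\nu W/(324r)$. So $\lambda_t\ge\nu/(500r)$, and $s-s'\le1100r\lambda_t$.

Otherwise $w(b_1),w(b_2)\ge W/8$, and therefore $h(S),h(S')\ge L/10$. There are two subcases.

- If $g(S')\ge0$, then $s'\ge0$. Also $g(S)\le G$, because $g(S'')\ge0$. Hence $s-s'\le10\nu|G|/L$.
- If $g(S')<0$, we use $s^2+s'^2\le10\nu D/L\le8\lambda_t$, which gives $s-s'\le4\sqrt{\lambda_t}$.

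Let $I_T$ count the late probes before $T$ with $g(S')<0$. For large $T$ we have $\sum_{t<T}\lambda_t\le H_T$. Thus (4), Lemma 5 and Cauchy–Schwarz give
$$mH_T/10\le(1100r+20)H_T+4\sqrt{I_TH_T}+O(1).$$
For $N$ so large that $m>20(1100r+20)$, and then for all large $T$,
$$I_T\ge(m/80)^2H_T\ge\eta^2NH_T/25600.\tag{5}$$

**Step 2: these probes pick heavy instances.** Consider a probe counted by $I_T$. Let $U^*$ consist of the $k$ instances in $V$ of largest weight, and compare the selected tree with $[c,U^*]$. The first leaf is the same. The remainder of $[c,U^*]$ has at most $n(S')$ instances, and its gradient sum is at most $g(S')<0$. So it contributes at least as much gain as $S'$. Optimality forces
$$\frac{w(S'')^2}{n(S'')}\ge\frac{w(Q\cup U^*)^2}{n(Q)+k}.$$
Since $n(S'')\ge n(Q)/3\ge k$,
$$w(S'')\ge\tfrac12w(Q\cup U^*)\ge\frac k{2N}\,w(Q\cup V).\tag{6}$$

**Step 3: a potential.** Let $Z_t=\sum_{x_i\in Q\cup V}e^{\beta_t-f_t(x_i)}$, and consider late rounds only.

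In a probe or a neutral round, the terms in $S'$ are unchanged. Every other term lies in a purely positive leaf, whose value is at least $\nu$, whereas $s'\le\nu/(1-W)\le\nu+W$. So $Z_{t+1}\le e^{W_t}Z_t$. In an exceptional round $Z_{t+1}\le e^2Z_t$, because all leaf values are below $1/2$ in absolute value.

In a probe counted by $I_T$ we have $s'<0$, so the terms in $S''$ are multiplied by at most $e^{-\nu}\le1-\nu/2$. By (6) and $q_i\le e^{-f_t(x_i)}\le2q_i$, these terms make up at least a fraction $k/(4N)$ of $Z_t$. Hence $Z_{t+1}\le(1-\nu k/(8N))Z_t$.

Finally, $w(Q\cup V)/L_T\le e^{H_T}Z_T$. Using $\sum_tW_t<\infty$ and (5),
$$\log\frac{w(Q\cup V)}{L_T}\le\Bigl(1+2K_0-\frac{\nu k\eta^2}{204800}\Bigr)H_T+O(1)\longrightarrow-\infty.\qquad∎$$

**Lemma 8** (Forgetting). *Let $V'\subseteq V$. Suppose that in every sufficiently late round, all but at most $2k$ points of $V'$ receive the value $\beta_{t+1}-\beta_t$. Then $\liminf_T\operatorname{err}(f_T)\ge\mathsf P(V')-3k/(\nu\gamma^2N^2)$.*

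*Proof.* The hypothesis gives $\sum_{v\in V'}|f_T(v)-\beta_T|\le4kT+O(1)$. By Lemma 4, $T\le2N\Lambda_T/(\nu\gamma^2)$ for large $T$. By (3), each $v$ with $f_T(v)>0$ contributes at least $3\Lambda_T-o(1)$ to the sum. So eventually there are at most $3kN/(\nu\gamma^2)$ such points, each of mass at most $N^{-3}$. All other points of $V'$ are misclassified. ∎

#### 4.2.1. Three-Way Splits

We prove Theorem 2. Let $M=\lceil4/\epsilon\rceil$, and give each $V_j$ mass $(1-\epsilon/2)/M$. Let $Q=\{u_0,u_1\}$, where $u_0$ has one twentieth of the mass of $Q$, and include $\{u_0\}$ in condition 4. Set $\eta^2=\epsilon/(8000r)$, $k=\lceil10^6/(\nu\eta^2)\rceil$ and $E=C\cup\{u_0\}$. For large $N$, regularity gives
$$\epsilon N/50\le n(u_0)\le n(Q)/10,\qquad n(E)\le N/2,\qquad n(V_j)<n(Q).$$

Write $[S]$ for the tree with leaves $S$ and $\mathcal X\setminus S$. The family $\mathcal T$ consists of the one-leaf tree, all trees $[c,U]$, and
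$$[A_1],\ [A_2],\ [E],\ [Q],\ [V_1],\dots,[V_M].$$
Each leaf differs in at most $k+1$ points from one of $O(M)$ fixed sets. The VC dimension is therefore bounded in terms of $k$ and $M$, independently of $N$.

**The edge.** The function
$$\varphi=-3+2(1_{A_1}+1_{A_2})+4\Bigl(1_E+1_Q+\sum_j1_{V_j}\Bigr)$$
satisfies $y\varphi\ge1$ everywhere. Put $\gamma=1/(4M+15)$. For any weights, one of the sets appearing in $\varphi$, counting $\mathcal X$, has signed weight at least $\gamma\sum_iw_i$ in absolute value. So the problem has edge $\gamma$.

**The tree $[E]$ is never selected.** Put $\tilde g(S)=g(S)-n(S)G/N$. The gradient gain of any tree equals $G^2/N$ plus the *centered gain* $\sum_S\tilde g(S)^2/n(S)$. Let $\tilde\Gamma$ be the maximal centered gain, so that $\tilde g(S)^2\le n(S)\tilde\Gamma$ for every leaf $S$ of every tree.

We have $\tilde\Gamma>0$. Otherwise $\tilde g$ vanishes on $\mathcal X,A_1,Q$, all $V_j$ and all $\{c\}$, and hence on $\{b_2\}$. A sampled $c$ then gives $G>0$, while $b_2$ gives $G<0$.

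Subtracting the leaf $A_1$ from $A_1\cup\{c\}$ and summing over sampled $c$ gives $|\tilde g(C)|\le2m\sqrt{r\tilde\Gamma}$. Suppose $[E]$ has not yet been selected. Then $f(u_0)=f(u_1)$, so $\tilde g(u_0)=\tilde g(Q)\,n(u_0)/n(Q)$ and $\tilde g(u_0)^2\le n(u_0)\tilde\Gamma/10$. The centered gain of $[E]$ is at most
$$\frac{2\tilde g(E)^2}{n(u_0)}\le4\Bigl(\frac{4m^2r}{n(u_0)}+\frac1{10}\Bigr)\tilde\Gamma\le0.8\,\tilde\Gamma.$$
So $[E]$ is not selected in this round either.

Every other tree gives a probe or a neutral round. Lemma 7 applies with $K_0=0$ and yields $w(Q\cup V)=o(L)$.

**Each $[V_j]$ is selected finitely often.** The gains of $[V_j]$ and $[Q]$ are now
$$\frac{G^2}{N-n(V_j)}+o(L^2)\qquad\text{and}\qquad\frac{G^2}{N-n(Q)}+o(L^2).$$
Suppose $[V_j]$ is selected infinitely often. Since $n(V_j)<n(Q)$, we must have $G^2=o(L^2)$ along those rounds. Then $\Gamma=o(L^2)$, contradicting (1).

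In every other selected tree, all points of $V$ outside $U$ receive the value $\beta_{t+1}-\beta_t$. Lemma 8 with $V'=V$, which has mass $1-\epsilon/2$, completes the proof. ∎

#### 4.2.2. Binary Trees

We prove Theorem 3. The function
$$\varphi=1+2x^{(0)}-2x^{(1)}(1-x^{(2)})-2x^{(2)}(1-x^{(1)})$$
is a combination of leaf indicators with $y\varphi\ge1$, which gives the edge $1/7$. There are $O(p^2)$ leaves, so $d=O(\log p)$. We may ignore trees that test the same coordinate twice.

Take $\epsilon=0.1$ and $M=2$, with $\mathsf P(V_1)=\zeta$ and $\mathsf P(V_2)=2\zeta$. The small absolute constants $\zeta,\eta$ are fixed at (7). Put $K_0=5/(\nu\zeta\gamma^2)$ and take the least $k$ allowed by Lemma 7. We embed the domain in the cube with two kinds of coordinates.

- For each $U$ there is a *key*, the indicator of $Q\cup U$.
- For each set $X$ among $V_1,V_2,A_1,A_2$ and $A_1\cup\{c\}$ ($c\in C$), there is a coordinate that equals $1_X$ outside $Q$. On $Q$ these coordinates are independent fair bits, so $Q$ is a uniformly weighted cube. Those not belonging to $V_1$ or $V_2$ are called *$A$-coordinates*.

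Let $x^{(0)}$ be the key with $U=\emptyset$, and let $x^{(1)},x^{(2)}$ belong to $A_1,A_2$. The labels are then as required, and $p=N^{O(1)}$. The family $\mathcal T$ contains every $[c,U]$ and has $A_1,A_2$ as leaves.

Include in condition 4 all subsets of $Q$ obtained by fixing one or two of its bits. Then every leaf whose path requires no key to be zero has at least $N/5$ instances.

**Exceptional rounds are few.** Consider a leaf with fewer than $\zeta N/2$ instances. Its path requires some key to be zero. It must also require a second key or an $A$-coordinate to be one, since otherwise the leaf contains all but $2k$ points of $V_1$ or of $V_2$.

A tree with two keys gives a neutral round. In the other case, the leaf is a set $X\in\{A_1,A_2,A_1\cup\{c\}\}$. A second leaf is $Q\cup U$ or half of $Q$, according to which split is at the root, and the third is the remainder. That round is a probe or is neutral.

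Hence all leaves of an exceptional round have at least $\zeta N/2$ instances. By (1), such a round has
$$D\ge\frac\nu W\sum_Sg(S)^2\ge\frac{\nu\zeta\gamma^2W}2.$$
If it is late, then $\lambda_t\ge1/K_0$. So at most $K_0\Lambda_T+O(1)$ exceptional rounds precede $T$.

**Trees without a key.** If such a tree is selected, then $\Gamma\le5W^2/N$. Every leaf $S$ of every tree therefore has $|g(S)|\le W\sqrt{5n(S)/N}$. Apply this to the identities
$$w(C)=\sum_{x_i\in C}\bigl(g(A_1\cup\{x_i\})-g(A_1)\bigr),\qquad w(a)=g(A_1)+w(b_1),$$
$$w(b_j)=g(A_{3-j})+w(C)+g(V_1)+g(V_2)-g(\mathcal X\setminus Q).$$
For large $N$ we have $n(\mathcal X\setminus Q)\le4\zeta N$, and obtain $w(R)\le K(\sqrt\zeta+\eta\sqrt r)W$ with an absolute constant $K$. Fix $\zeta$ and $\eta$ small enough that
$$w(R)\le W/200\quad\text{whenever the selected tree has no key.}\tag{7}$$
Such a round has $G\ge0.99W$, so $D\ge\nu G^2/W\ge0.98\nu W$. If it is late, then $\lambda_t\ge0.64\nu$.

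**Exceptional rounds add little to $\Psi$.** The increase of $\Psi$ is the mean value received by the instances in $C$, plus the value at $a$, minus the values at $b_1$ and $b_2$. Consider a late round. If it uses at most one $A$-coordinate, these four terms cancel in pairs, up to $1/m$.

If it uses two, it has no key. The unsplit child of its root contains either $\{a,b_j\}$, or $b_j$ and all but at most one point of $C$. One pair therefore still cancels up to $1/m$, and the increase is at most $2.04\nu+1/m\le3.2\lambda_t+1/m$.

The exceptional rounds thus add at most $(3.2+K_0/m)\Lambda_T+O(1)$ to $\Psi$. For large $N$, Lemma 7 applies and gives $w(Q\cup V)=o(L)$.

**The block $V_1$ is forgotten.** By (7), trees without a key are selected only finitely often. A tree with a key and the $V_1$-coordinate keeps $R$ in one leaf together with $V_2\setminus U$. Its gain is at most
$$\frac{G^2}{n(V_2)-k}+o(L^2).$$
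The tree with leaves $Q$, $V_2$ and $R\cup V_1$ has gain at least
$$\frac{G^2}{n(V_1)+m+r}+o(L^2).$$
The second denominator is smaller. As in Section 4.2.1, (1) shows that trees of the first kind are selected only finitely often.

Every remaining tree uses at most one $A$-coordinate and avoids the $V_1$-coordinate. For some $j$, it therefore keeps $a$ with $b_j$, and keeps all but $2k$ points of $V_1$ with $b_{3-j}$. Lemma 8 with $V'=V_1$ completes the proof. ∎

**Remark 1.** MART learns these targets before it forgets them. Since $h\le n/4$, it has $D_t\ge4\nu\gamma^2W_t^2/N$, while $\sum_tD_t\le2N\log2$. The training error is at most $2W_t/N$, so one of the first $T_0$ iterates has training error $O(1/(\gamma\sqrt{\nu T_0}))$. The VC bound for sums of $T_0$ trees then shows that the test error of the best iterate tends to zero in probability as $N\to\infty$. Early stopping is therefore essential to MART's worst-case guarantee, even without noise. Trimming removes this need, and weakens the bound $D_t\ge\nu\gamma^2W_t/N$ by only a factor of two.

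**Remark 2.** Sun et al. (2014) require an advantage in *every* leaf, which is stronger than Definition 1. The problem of Theorem 2 meets this requirement too. Normalize the weights to sum to one. If the total signed weight is at least $\gamma/2$ in absolute value, use the one-leaf tree. Otherwise the set $S$ supplied by $\varphi$ and its complement both have absolute signed weight at least $\gamma/2$, and we use $[S]$. Each leaf then has weighted error at most $1/2-\gamma/4$.

**Remark 3.** The lower bounds are worst-case statements in exact arithmetic, and their distributions depend on $N$. They concern exact maximization of the gain. In Theorem 2 each tree is a single split on an attribute with at most three values, so exact maximization is the usual scan over attributes. Theorem 3 does not cover binary trees grown greedily from the root. Theorem 1 uses only (1), so it does cover greedy growth whenever stumps already have edge $\gamma$.

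## Supplement

**Proof of Lemma 4.** We follow the descent argument of Sun et al. (2014), applied to the clamped loss. The derivative of $\ell$ is Lipschitz, and almost everywhere
$$\ell''\le\tfrac14,\qquad\ell''(z+u)\le e^{|u|}q(z)(1-q(z)).$$
For the second bound, note that the logarithm of the logistic Hessian is 1-Lipschitz. Clamping only decreases the left side and increases the right side.

A gradient value changes the loss of its leaf by at most $-sg+s^2n/8=-(1-\nu/2)sg$. A Newton value changes it by at most
$$-sg+\tfrac12e^{|s|}s^2h=-\bigl(1-\tfrac12\nu e^{|s|}\bigr)sg.\tag{8}$$
Both are at most $-sg/2$. Hence $L_{t+1}\le L_t-D_t/2$ and $\sum_tD_t\le2L_0$.

For MART, $h(S)\le n(S)W$ gives $D\ge\nu\Gamma/W\ge\nu\gamma^2W/N$. Trimmed MART satisfies half this bound, because its updated leaves carry at least half of $\Gamma$. LogitBoost has $D\ge\nu\gamma^2W$. The other two have $D=4\nu\Gamma$, which is bounded below by (1) and (2). In each case $W_t\to0$, so all margins tend to infinity and $L_t\to0$.

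In a late round every margin $z_i=y_if_t(x_i)$ is positive, since $\ell(0)=\log2$. Thus $\ell(z_i)=-\log(1-q_i)$ lies between $q_i$ and $q_i/(1-q_i)$, and $q_i\le W\le0.01$. This gives the bounds on $W$, $h$ and $|s|$. The margin bound follows from $e^{-z_i}\le e^L-1\le Le^L$. Finally, $\nu e^{2\nu}\le1$ implies $\nu e^{1.02\nu}<2/3$, so (8) gives $\lambda_t\ge2D_t/(3L_t)$. ∎

**Proof of Lemma 5.** In a late round, all margins are positive before and after the update. On that range $q'=-q(1-q)$ and $|q''|\le q(1-q)$. By Taylor's theorem, the new gradient sum of a leaf differs from $g-sh=(1-\nu)g$ by at most $\frac12e^{|s|}s^2h\le sg/2$. Summing over leaves,
$$|G_{t+1}|\le(1-\nu)|G_t|+D_t/2.$$
Put $\sigma_t=|G_t|/L_t\le1$. Then
$$\sigma_{t+1}=\frac{|G_{t+1}|}{L_t}+\sigma_{t+1}\Bigl(1-\frac{L_{t+1}}{L_t}\Bigr)\le(1-\nu)\sigma_t+2\lambda_t.$$
Summing over the late rounds proves the lemma. ∎

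**Proof of Lemma 6.** Here $K$ denotes varying absolute constants. We may assume $B\le\sqrt N$. We use three standard facts.

*(a)* With probability at least $1-\delta/2$, every leaf $S$ satisfies
$$|n(S)-N\mathsf P(S)|\le K\sqrt{\xi\max\{n(S),N\mathsf P(S)\}}.$$
These are the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1). They imply that $n(S)+\xi$ and $N\mathsf P(S)+\xi$ are within a constant factor of each other.

*(b)* Fix a class $\mathcal F$ and a 2-Lipschitz function $\psi:\mathbb R\to[0,1]$. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies
$$\mathsf E\,\psi(yf)\le\frac1N\sum_i\psi(y_if(x_i))+4\hat{\mathfrak R}(\mathcal F)+3\sqrt{\frac{\log(2/\delta')}{2N}},$$
where $\hat{\mathfrak R}$ is the empirical Rademacher complexity (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7).

*(c)* A set of $M'$ vectors in $\mathbb R^N$ of norm at most $\varrho$ has $\hat{\mathfrak R}\le\varrho\sqrt{2\log M'}/N$ (Massart's lemma; Mohri et al., 2018, Theorem 3.7).

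Put $e_S=1_S/\sqrt{\mathsf P(S)+\xi/N}$. Let $\mathcal F_0$ be $KB\sqrt\xi$ times the convex hull of the functions $\pm e_S$. This class does not depend on the sample.

Work on the event in (a). A leaf with $n(S)\ge1$ has $\mathsf P(S)+\xi/N\le K\xi\,n(S)/N$. So every $f$ in the lemma satisfies $f-\alpha_0\in\mathcal F_0$. The vectors $(e_S(x_i))_i$ have norm at most $K\sqrt N$, and by Sauer's lemma they lie on at most $(N+1)^d$ rays. Convex hulls do not increase $\hat{\mathfrak R}$, so (c) gives $\hat{\mathfrak R}(\mathcal F_0)\le KB\xi/\sqrt N$.

It remains to treat $\alpha_0$. We have $|f-\alpha_0|\le B\sqrt N\le N$ everywhere. Truncating $\alpha_0$ to $[-N-1,N+1]$ therefore preserves both the sign of $f$ and the margin condition. Next round $\alpha_0$ to a multiple of $1/2$. The resulting function $f'$ has training margins at least $3/4$, and $yf\le0$ implies $yf'\le1/4$.

Let $\psi$ equal $1$ below $1/4$ and $0$ above $3/4$, and be linear in between. Apply (b) to each of the $4N+5$ translates of $\mathcal F_0$, with $\delta'=\delta/(8N+10)$. Translation does not change $\hat{\mathfrak R}$, and the empirical term vanishes for $f'$. Hence $\operatorname{err}(f)\le\mathsf E\,\psi(yf')\le KB\xi/\sqrt N$. ∎
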